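# The log-normal diffusion problem for arbitrary continuous covariances: well-posedness, low-rank stochastic Galerkin matrices and a critical variance

Claude

*Autonomous unpublished manuscript*

We study the stationary diffusion equation on a bounded Lipschitz domain, with a deterministic source in $H^{-1}$ and a log-normal conductivity whose mean and covariance functions are continuous. Such a conductivity and its reciprocal may be almost surely unbounded on every ball. We prove that there is nevertheless exactly one solution of finite energy, and that it lies in $H^1_0$ with finite moments of all orders. We then construct positive definite approximations of the stochastic Galerkin matrix in the canonical tensor format which change the Galerkin solution by a relative error $\mathcal O(\varepsilon)$, measured in the energy norm of the approximating matrix. Their rank is independent of the number of random variables, the polynomial degrees and the spatial discretisation. It is $\mathcal O(\varepsilon^{-d/\nu})$ for fields of mean-square smoothness $\nu$ on an enclosing cube, and $\mathcal O(|\ln\varepsilon|^{2d})$ for analytic fields. Finally, if the variance of the log-conductivity is at most $\sigma^2<\pi/2$, the solution obeys a mean-square bound in the energy norm of the mean conductivity, with a constant depending on $\sigma$ alone. For $\sigma^2>\pi/2$ this fails in three dimensions when means of arbitrary contrast are admitted.

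Keywords: log-normal random fields, degenerate elliptic equations, stochastic Galerkin matrix, low-rank tensor formats, uncertainty quantification

AMS Subject Classifications: 35R60, 35J70, 65N30, 15A69

## 1 Introduction

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, $(\Omega,\mathcal A,\mathbb P)$ a probability space and $f\in H^{-1}(D)$ a deterministic source. We consider

$$-\operatorname{div}(\kappa(\omega,\cdot)\nabla u(\omega,\cdot))=f\ \text{ in }D,\qquad u(\omega,\cdot)=0\ \text{ on }\partial D,\qquad\text{a.s. in }\omega\in\Omega. \tag{1}$$

The only standing hypothesis on the conductivity is the following.

**Assumption 1.** *We have $\kappa=\exp\gamma$, where $\gamma$ is a Gaussian field whose mean $m_\gamma$ and covariance $\Gamma_\gamma$ are continuous on $\overline D$ and $\overline D\times\overline D$.*

By Mercer's theorem there are independent standard normal variables $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$ and a continuous map $g:\overline D\to\ell^2$ such that

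$$\gamma=m_\gamma+\langle g,\boldsymbol\theta\rangle,\qquad \kappa=m_\kappa\exp\left(\langle g,\boldsymbol\theta\rangle-\tfrac12|g|^2\right),\qquad m_\kappa:=\mathbb E\kappa . \tag{2}$$

Any such representation may be used below. We assume that $\boldsymbol\theta$ generates $\mathcal A$. Throughout, $\sigma>0$ is an upper bound for $|g|$, so that $\sigma^2$ bounds the variance of $\gamma$.

Let $H_{\boldsymbol\alpha}=\prod_k h_{\alpha_k}(\theta_k)$ be the products of monic Hermite polynomials, $\mathcal J$ a finite set of multi-indices in the variables $\theta_1,\dots,\theta_K$, and $V_N\subset H^1_0(D)$ a subspace with basis $\varphi_1,\dots,\varphi_N$. The stochastic Galerkin solution $u_X\in X:=\operatorname{span}\{H_{\boldsymbol\alpha}:\boldsymbol\alpha\in\mathcal J\}\otimes V_N$ is defined by

$$\mathsf a(u_X,v):=\mathbb E\int_D\kappa\,\nabla u_X\cdot\nabla v\,dx=\mathbb E f(v)\qquad\text{for all }v\in X. \tag{3}$$

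We write $\mathbf K$ for the matrix of (3) and $\|\cdot\|_{\mathsf a}$ for the energy norm. The source can be represented as $f(v)=\int_DF\cdot\nabla v\,dx$ with $F\in L^2(D)^d$. We denote by $\|f\|_*^2$ the minimum of $\int_D|F|^2/m_\kappa\,dx$ over all such $F$. Thus $\|\cdot\|_*$ is dual to the energy norm of the mean conductivity. Since $\mathbb E(1/\kappa)=e^{|g|^2}/m_\kappa$, we have

$$\|u_X\|_{\mathsf a}^2\le e^{\sigma^2}\|f\|_*^2. \tag{4}$$

Espig, Hackbusch, Litvinenko, Matthies and Wähnert [12] compress $\mathbf K$ by exploiting the fact that $\kappa(\cdot,x)$ is an elementary tensor for each $x$. Indeed, let $\mathcal J=\mathcal J_{\boldsymbol p}:=\{\boldsymbol\alpha\in\mathbb N_0^K:\alpha_k\le p_k\}$. A coefficient $\widehat\kappa=\sum_{l=1}^Rc_l(x)e^{\langle b_l,\boldsymbol\theta\rangle}$ then has the Galerkin matrix

$$\mathbf L=\sum_{l=1}^R\Big(\bigotimes_{k=1}^K\boldsymbol G_{lk}\Big)\otimes\boldsymbol K_l \tag{5}$$

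of canonical rank at most $R$, where

$$(\boldsymbol G_{lk})_{ij}=\mathbb E\big(e^{b_{lk}\theta_k}h_i(\theta_k)h_j(\theta_k)\big),\qquad(\boldsymbol K_l)_{ij}=e^{\frac12\sum_{k>K}b_{lk}^2}\int_Dc_l\nabla\varphi_i\cdot\nabla\varphi_j\,dx .$$

The main theorem of [12] bounds the Frobenius error of a quadrature approximation to the coefficient tensor in terms of the covariance function, independently of $K$ and $\boldsymbol p$. The purpose of this article is to determine how far the covariance function also controls the *solution*. There are two obstacles.

The first is that Assumption 1 does not make (1) elliptic. In [12] the condition $\sum_k\|g_k\|_\infty<\infty$ is added for this reason. The well-posedness results of Galvis and Sarkis [13], Gittelson [14], Charrier [6], Mugler and Starkloff [18], and Bachmayr, Cohen, DeVore and Migliorati [4] likewise work under hypotheses which make the paths of $\gamma$ bounded. The annealed estimates of Clozeau, Gloria and Qi [7] assume a Hölder continuous, integrable covariance. Log-correlated fields are studied by explicit one-dimensional formulas in [3] and by renormalisation in [1]. For a general unbounded coefficient one can work in a weighted Sobolev space, but this gives no $H^1$-bound. It does not give uniqueness either, since smooth functions need not be dense even if $\kappa$ and $1/\kappa$ belong to every $L^q(D)$, $q<\infty$ (Zhikov [20]).

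The second obstacle is that a Frobenius bound for the coefficient does not control $\mathbf L^{-1}$. The approximation $\widehat\kappa$ may change sign. Even if it is positive, $\widehat\kappa/\kappa$ is in general unbounded, so the usual perturbation argument is not uniform in $\boldsymbol p$. Tensor train approximations of $\kappa$ and a posteriori estimators have since been developed in [8, 10, 11]. We are not aware of an a priori bound for the effect of the compression on $u_X$ which is uniform in $K$ and $\boldsymbol p$.

Section 2 proves a weighted estimate for $u_X$ whose constant involves only the pointwise variance. Section 3 deduces that (1) is well-posed in $L^q(\Omega;H_0^1(D))$ for every $q<\infty$ under Assumption 1 alone (Theorem 3.1). Section 4 contains a perturbation bound which is uniform in $X$ (Theorem 4.1), and positive definite low-rank matrices to which it applies (Theorem 4.2). Section 5 identifies $\pi/2$ as the critical variance for mean-square bounds which are uniform over all means and covariances (Theorem 5.1).

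## 2 A weighted estimate for Galerkin solutions

We use three facts from Gaussian analysis, see [16]. The space $\mathcal P$ of polynomials in finitely many $\theta_k$ is dense in $L^q(\Omega)$ for $q<\infty$. For $b\in\ell^2$ and $\Phi\ge0$ the Cameron–Martin formula reads

$$\mathbb E\big(e^{\langle b,\boldsymbol\theta\rangle-|b|^2/2}\,\Phi(\boldsymbol\theta)\big)=\mathbb E\,\Phi(\boldsymbol\theta+b). \tag{6}$$

For $\phi\in\operatorname{span}\{H_{\boldsymbol\alpha}:|\boldsymbol\alpha|=n\}$ and $q\ge2$, where $|\boldsymbol\alpha|=\sum_k\alpha_k$, hypercontractivity gives

$$\|\phi\|_{L^q(\Omega)}\le(q-1)^{n/2}\|\phi\|_{L^2(\Omega)}. \tag{7}$$

### 2.1 A space of power series

For $r>0$ and a power series $U(z)=\sum_{\boldsymbol\alpha\in\mathbb N_0^K}U_{\boldsymbol\alpha}z^{\boldsymbol\alpha}$ with coefficients in $\mathbb R^d$, set

$$\|U\|_r^2:=\sum_{\boldsymbol\alpha}w_{\boldsymbol\alpha}|U_{\boldsymbol\alpha}|^2,\qquad w_{\boldsymbol\alpha}:=r^{2|\boldsymbol\alpha|}\frac{\boldsymbol\alpha!}{|\boldsymbol\alpha|!}.$$

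This is the norm of the Drury–Arveson space [2, 9] on the ball of radius $r$. Its inner product is denoted by $\langle\cdot,\cdot\rangle_r$. The following properties are classical, and the third is a form of von Neumann's inequality. The constants do not depend on $K$.

**Lemma 2.1.** *Let $b\in\mathbb R^K$ and $\|U\|_r<\infty$.*

1. *If $|b|<r$, then $|U(b)|^2\le(1-|b|^2/r^2)^{-1}\|U\|_r^2$.*
2. *We have $\|\langle b,z\rangle U\|_r\le r|b|\,\|U\|_r$.*
3. *If $r|b|\le\rho<\pi/2$, then $\langle e^{\langle b,z\rangle}U,U\rangle_r\ge e^{-\rho}\cos\rho\,\|U\|_r^2$.*

*Proof.* The first claim follows from the Cauchy–Schwarz inequality and $\sum_{\boldsymbol\alpha}b^{2\boldsymbol\alpha}/w_{\boldsymbol\alpha}=\sum_n(|b|/r)^{2n}$.

For the second, let $k$ run over the indices with $\beta_k>0$. Then

$$w_{\boldsymbol\beta}\Big|\sum_kb_kU_{\boldsymbol\beta-e_k}\Big|^2\le w_{\boldsymbol\beta}|\boldsymbol\beta|\sum_k\frac{b_k^2}{\beta_k}|U_{\boldsymbol\beta-e_k}|^2=r^2\sum_kb_k^2\,w_{\boldsymbol\beta-e_k}|U_{\boldsymbol\beta-e_k}|^2 ,$$

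and we sum over $\boldsymbol\beta$.

For the third, let $B$ be multiplication by $\langle b,z\rangle$ on the complexified space. By continuity we may assume $\|B\|<\rho$. The Schwarz integral formula gives

$$e^B=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}\big(\exp(\rho e^{it})\big)\,(\rho e^{it}+B)(\rho e^{it}-B)^{-1}dt .$$

The operators $(\rho e^{it}+B)(\rho e^{it}-B)^{-1}$ have nonnegative Hermitian parts, and their average is the identity. The scalar factor is at least $e^{-\rho}\cos\rho$. ∎

### 2.2 Derivatives with respect to the random variables

For an $\mathbb R^d$-valued polynomial $\phi$ in $\theta_1,\dots,\theta_K$ we define the random variable

$$[\phi]_r^2:=\|\phi(\boldsymbol\theta+\cdot)\|_r^2=\sum_{\boldsymbol\alpha}\frac{r^{2|\boldsymbol\alpha|}}{\boldsymbol\alpha!\,|\boldsymbol\alpha|!}|\partial^{\boldsymbol\alpha}\phi(\boldsymbol\theta)|^2 .$$

Here $\partial$ acts on $\boldsymbol\theta$, while $\nabla$ always acts on $x$. Weighted sums of parametric derivatives of the exact solution were estimated in [4] under pointwise weighted $\ell^1$-conditions on $g$. With the present weights the $\ell^2$-norm suffices.

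**Lemma 2.2.** *If $\rho:=\sigma r<\pi/2$, then every Galerkin solution satisfies*

$$\mathbb E\int_D\kappa\,[\nabla u_X]_r^2\,dx\le\frac{e^\rho}{\cos\rho}\,\|u_X\|_{\mathsf a}^2 . \tag{8}$$

*Proof.* Let $\partial_k^*=\theta_k-\partial_k$ be the adjoint of $\partial_k$. We have $\partial h_n=nh_{n-1}$ and $\partial^*h_n=h_{n+1}$. Hence $(\partial^*)^{\boldsymbol\alpha}\partial^{\boldsymbol\alpha}$ maps each $H_{\boldsymbol\beta}$ to a multiple of itself, and $v:=(\partial^*)^{\boldsymbol\alpha}\partial^{\boldsymbol\alpha}u_X$ belongs to $X$. For $\boldsymbol\alpha\ne0$ we have $\mathbb Ev=0$. Therefore (3) and Gaussian integration by parts give

$$\mathbb E\int_D\partial^{\boldsymbol\alpha}(\kappa\nabla u_X)\cdot\partial^{\boldsymbol\alpha}\nabla u_X\,dx=0\qquad(\boldsymbol\alpha\neq0). \tag{9}$$

For $\boldsymbol\alpha=0$ the left-hand side equals $\|u_X\|_{\mathsf a}^2$.

For fixed $(\boldsymbol\theta,x)$ put $U(z)=\nabla u_X(\boldsymbol\theta+z,x)$, $z\in\mathbb R^K$. Since $\kappa(\boldsymbol\theta+z,x)=\kappa(\boldsymbol\theta,x)e^{\langle g(x),z\rangle}$, the integrand in (9) is $(\boldsymbol\alpha!)^2\kappa\,(e^{\langle g,z\rangle}U)_{\boldsymbol\alpha}\cdot U_{\boldsymbol\alpha}$. Multiply by $w_{\boldsymbol\alpha}/(\boldsymbol\alpha!)^2$ and sum the finitely many nonzero terms. This yields

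$$\mathbb E\int_D\kappa\,\langle e^{\langle g,z\rangle}U,U\rangle_r\,dx=\|u_X\|_{\mathsf a}^2 .$$

Now apply Lemma 2.1(3) at each $(\boldsymbol\theta,x)$. ∎

For $0\le\lambda<\pi/2$ we set

$$C(\lambda):=\inf_{\lambda<\rho<\pi/2}\frac{\rho^2e^\rho}{(\rho^2-\lambda^2)\cos\rho}.$$

The choice $\rho=1$ shows that $C(\lambda)<7$ for $\lambda\le\frac12$.

**Corollary 2.3.** *If $t\in\mathbb R$ and $\lambda:=|t-1|\sigma^2<\pi/2$, then*

$$\mathbb E\int_Dm_\kappa\,e^{t\langle g,\boldsymbol\theta\rangle-t^2|g|^2/2}\,|\nabla u_X|^2dx\le C(\lambda)\,e^{\sigma^2}\|f\|_*^2 . \tag{10}$$

*Proof.* Two applications of (6) show that the left-hand side equals

$$\mathbb E\int_D\kappa(\boldsymbol\theta,x)\,|\nabla u_X(\boldsymbol\theta+(t-1)g(x),x)|^2dx .$$

Let $\lambda<\rho<\pi/2$ and $r=\rho/\sigma$. The shift has length at most $r\lambda/\rho$. The claim follows from Lemma 2.1(1), (8) and (4). ∎

## 3 Well-posedness without bounded paths

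By Fubini's theorem, $\kappa$ and $1/\kappa$ almost surely belong to $L^q(D)$ for all $q<\infty$. For such $\omega$,

$$W(\omega):=\Big\{v\in W_0^{1,1}(D):\int_D\kappa(\omega,x)|\nabla v|^2dx<\infty\Big\}$$

is a Hilbert space. As $D$ is Lipschitz, it is contained in $W_0^{1,q}(D)$ for all $q<2$. A *solution of finite energy* is a function $u\in W(\omega)$ with $\int_D\kappa\nabla u\cdot\nabla\varphi\,dx=f(\varphi)$ for all $\varphi\in C_c^\infty(D)$.

We split $g=g_{\le K}+g_{>K}$ and put $\kappa_K:=\mathbb E(\kappa\,|\,\theta_1,\dots,\theta_K)$. This is the field (2) with $g_{\le K}$ in place of $g$. The random variable $M_K:=\max_{\overline D}\max(\kappa_K,1/\kappa_K)$ has finite moments of all orders. Let $u_K$ be the Lax–Milgram solution of (1) with coefficient $\kappa_K$.

**Theorem 3.1.** *Under Assumption 1, $C_c^\infty(D)$ is almost surely dense in $W(\omega)$. For every $f\in H^{-1}(D)$, problem (1) has almost surely exactly one solution $u$ of finite energy. For all $t\in\mathbb R$ and $1\le q<\infty$,*

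$$\mathbb E\int_D\kappa^t|\nabla u|^2dx\le C_t\|f\|_{H^{-1}(D)}^2,\qquad\|u\|_{L^q(\Omega;H_0^1(D))}\le C_q'\|f\|_{H^{-1}(D)}, \tag{11}$$

*with constants independent of $f$. Moreover, $u_K\to u$ in $L^q(\Omega;H_0^1(D))$. The Galerkin solutions converge to $u$ in $\|\cdot\|_{\mathsf a}$ whenever the sets $\mathcal J$ increase to the set of all multi-indices and the spaces $V_N$ increase to a dense subspace of $H_0^1(D)$.*

*Proof.* Since $g(\overline D)$ is compact in $\ell^2$, there are numbers $0<\sigma_K\le\sigma$ with $|g_{>K}|\le\sigma_K$ and $\sigma_K\to0$. Let $H(\omega)$ be the closure of $C_c^\infty(D)$ in $W(\omega)$.

*Step 1: existence.* Let $\mathcal H\subset L^1(\Omega;W_0^{1,1}(D))$ be the closure of $\mathcal P\otimes C_c^\infty(D)$ in $\|\cdot\|_{\mathsf a}$. It contains $\mathcal P\otimes H_0^1(D)$, because $\mathbb E(\kappa P^2)$ is bounded on $D$ for each $P\in\mathcal P$. Let $u\in\mathcal H$ represent the bounded functional $v\mapsto\mathbb E\int_DF\cdot\nabla v\,dx$. The Galerkin solutions are orthogonal projections of $u$, which proves their convergence. By Fatou's lemma along a subsequence, (10) also holds for $u$.

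Passing to an almost surely convergent subsequence of approximants from $\mathcal P\otimes C_c^\infty(D)$, we see that $u(\omega)\in H(\omega)$ almost surely. For $\varphi\in C_c^\infty(D)$, the variable $\int_D(\kappa\nabla u-F)\cdot\nabla\varphi\,dx$ lies in $L^{3/2}(\Omega)$ by Hölder's inequality. It annihilates $\mathcal P$, so it vanishes. Using a countable $C^1$-dense set of functions $\varphi$, we conclude that $u(\omega)$ is almost surely the unique solution in $H(\omega)$. In particular, it is determined by $f$ and the realisation $\kappa(\omega,\cdot)$.

The same construction in $K$ variables yields $u_K$. On functions of $\theta_1,\dots,\theta_K$ the energy forms of $\kappa$ and $\kappa_K$ coincide. Thus the $u_K$ are the orthogonal projections of $u$ onto increasing subspaces of $\mathcal H$ with dense union, and

$$\|u_K\|_{\mathsf a}\le\|u\|_{\mathsf a},\qquad\|u-u_K\|_{\mathsf a}\to0. \tag{12}$$

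*Step 2: density and uniqueness.* We use a conditional version of the Voigt–Reuss bounds of homogenisation theory [17]. Let $F$ be bounded, and let $w(\omega)$ represent $v\mapsto\int_DF\cdot\nabla v\,dx$ on $W(\omega)$. Then $u(\omega)$ is the orthogonal projection of $w(\omega)$ onto $H(\omega)$.

The coefficient $\kappa_K(\omega,\cdot)$ is bounded above and away from zero. By Meyers' estimate on Lipschitz domains [15], the flux $j_K:=\kappa_K\nabla u_K$ therefore belongs to $L^{q}(D)^d$ for some $q=q(\omega)>2$. Hence $\int_Dj_K\cdot\nabla v\,dx=\int_DF\cdot\nabla v\,dx$ for all $v\in W(\omega)$. It follows that $\int_D\kappa|\nabla w|^2dx\le\int_D|j_K|^2/\kappa\,dx$, and so

$$0\le\int_D\kappa|\nabla(w-u)|^2dx\le\int_D\frac{|j_K|^2}{\kappa}dx-\int_D\kappa|\nabla u|^2dx. \tag{13}$$

We have

$$\mathbb E(1/\kappa\,|\,\theta_1,\dots,\theta_K)\le e^{\sigma_K^2}/\kappa_K. \tag{14}$$

By (12) and (14), the right-hand side of (13) has expectation at most $(e^{\sigma_K^2}-1)\|u\|_{\mathsf a}^2$, which tends to zero. Thus $w(\omega)=u(\omega)\in H(\omega)$ almost surely.

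This holds simultaneously for all polynomial vector fields $F$ with rational coefficients. If $v\in W(\omega)$ is orthogonal to $H(\omega)$, then $\int_DF\cdot\nabla v\,dx=0$ for all these $F$, so $v=0$. Hence $H(\omega)=W(\omega)$, which gives uniqueness for every $f$.

*Step 3: weights.* Choose $F$ with $\|F\|_{L^2}=\|f\|_{H^{-1}}$, where $H_0^1(D)$ carries the norm $\|\nabla\cdot\|_{L^2}$. Given $t$, fix $K$ with $|t-1|\sigma_K^2\le\frac12$. Conditionally on $\theta_1,\dots,\theta_K$, the field $\kappa$ has the form (2), with mean $\kappa_K$ and with $g_{>K}$ in place of $g$. Since $u$ is determined pathwise, (10) applies conditionally:

$$\mathbb E\Big(\int_D\kappa_K\,e^{t\langle g_{>K},\boldsymbol\theta\rangle-t^2|g_{>K}|^2/2}|\nabla u|^2dx\ \Big|\ \theta_1,\dots,\theta_K\Big)\le7e^{\sigma^2}M_K\|F\|_{L^2}^2 .$$

The function $\kappa^t$ is at most $M_K^{|t-1|}e^{|t^2-t|\sigma^2/2}$ times the weight on the left. Taking expectations proves the first bound in (11).

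*Step 4: moments.* The energy $E:=\int_D\kappa|\nabla u|^2dx$ is at most $\int_D|F|^2/\kappa\,dx$. By Minkowski's inequality, $\|E\|_{L^n(\Omega)}\le c_n\|F\|_{L^2}^2$ for all $n\in\mathbb N$. Hölder's inequality for the measure $\kappa|\nabla u|^2dx$ gives

$$\|\nabla u\|_{L^2(D)}^{2n}\le E^{n-1}\int_D\kappa^{1-n}|\nabla u|^2dx .$$

We take square roots and expectations, and use the Cauchy–Schwarz inequality and Step 3. This bounds $\mathbb E\|\nabla u\|_{L^2(D)}^n$ by a multiple of $\|F\|_{L^2}^n$. Since $u$ has zero trace, the second bound in (11) follows.

*Step 5: truncation.* Steps 3 and 4 apply to the fields $\kappa_{K'}$ with constants independent of $K'$, since for $K'\ge K$ the same $K$ and $M_K$ can be used. Together with (14), this bounds $\mathbb E\int_D\kappa^{-1}|\nabla(u-u_{K'})|^2dx$ uniformly in $K'$. The Cauchy–Schwarz inequality and (12) now give $u_{K'}\to u$ in $L^2(\Omega;H_0^1(D))$. The uniform moment bounds extend this to every $q<\infty$. ∎

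**Remark 3.2.**

1. The field
$$\gamma(x)=\sum_{i=1}^d\sum_{k\ge1}k^{-1}\big(\theta_{ik}\cos(2^kx_i)+\theta_{ik}'\sin(2^kx_i)\big)$$
with independent standard normal coefficients satisfies Assumption 1. By Sidon's theorem [21, Chapter VI, §6], a lacunary Fourier series of a function bounded on one side converges absolutely. Here $\sum_k|\theta_{ik}|/k=\infty$ almost surely, and the tails of the series have arbitrarily small periods. Hence $\operatorname{ess\,inf}\kappa=0$ and $\operatorname{ess\,sup}\kappa=\infty$ on every ball.
2. The null set on which $u\notin H_0^1(D)$ must in general depend on $f$. For $d=1$ we have $u'=(F+c)/\kappa$. If $1/\kappa(\omega,\cdot)$ is unbounded, this fails to be square integrable for some $F\in L^2(D)$.

## 4 Low-rank approximation of $\mathbf K$

### 4.1 Error estimation

Let $\widehat\kappa$ be a positive measurable function on $\Omega\times D$, not necessarily log-normal. We denote its bilinear form, Galerkin matrix and Galerkin solution by $\widehat{\mathsf a}$, $\mathbf L$ and $\widehat u_X$. We set

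$$Z:=\frac{\widehat\kappa-\kappa}{\sqrt{\kappa\widehat\kappa}},\qquad s:=\max(1,\sigma),\qquad\delta:=\frac1{20s}.$$

**Theorem 4.1.** *Suppose that for almost all $x\in D$*

$$\|Z(\cdot,x)\|_{L^q(\Omega)}\le\varepsilon\,e^{\delta^2q}\qquad\text{for all }q\ge2. \tag{15}$$

*Then for all $K$, $\mathcal J$, $V_N$ and $f\in H^{-1}(D)$, the matrix $\mathbf L$ is symmetric positive definite and*

$$\|u_X-\widehat u_X\|_{\widehat{\mathsf a}}\le60\,s\,\varepsilon\,\|u_X\|_{\mathsf a}. \tag{16}$$

*Proof.* Since $0<\widehat\kappa\le(2+Z^2)\kappa$, the matrix $\mathbf L$ is well defined and positive definite. For $v=u_X-\widehat u_X$ the two Galerkin equations give $\widehat{\mathsf a}(v,v)=\mathbb E\int_D(\widehat\kappa-\kappa)\nabla u_X\cdot\nabla v\,dx$. Hence

$$\|v\|_{\widehat{\mathsf a}}^2\le\mathbb E\int_D\kappa Z^2|\nabla u_X|^2dx. \tag{17}$$

Fix $x$, and let $\|\cdot\|_q$ be the $L^q$-norm for the probability measure $(\kappa(\cdot,x)/m_\kappa(x))\,\mathbb P$. Under this measure $\boldsymbol\theta-g(x)$ is standard normal. Let $\phi$ be a component of $\nabla u_X(\cdot,x)$. Write $\phi=\sum_n\phi_n$, where $\phi_n$ collects the Hermite polynomials of total degree $n$ in $\boldsymbol\theta-g(x)$. For $r=1/s$, orthogonality and Vandermonde's identity give

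$$\big\|[\phi]_r\big\|_2^2=\sum_n\mu_n\|\phi_n\|_2^2,\qquad\mu_n:=\sum_{j=0}^n\binom nj\frac{r^{2j}}{j!}.$$

For $j\ge1$ the $j$-th term of $\mu_n$ is at least $(r^2n/j^2)^j$. The term with $j=\lfloor r\sqrt n/e\rfloor$ therefore shows that

$$\mu_n\ge\exp\big(2r\sqrt n/e-2\big). \tag{18}$$

Now take $q=2+s^2+\sqrt n/\delta$. The Cauchy–Schwarz inequality and (15) yield

$$\|Z\|_q\le\|Z\|_{L^{2q}(\Omega)}\,e^{\sigma^2/(2q)}\le\varepsilon\exp\big(2\delta^2q+\tfrac12\big)\le2\varepsilon\,e^{2\delta\sqrt n}.$$

By (7),

$$\|\phi_n\|_{2q/(q-2)}\le e^{2n/(q-2)}\|\phi_n\|_2\le e^{2\delta\sqrt n}\|\phi_n\|_2 .$$

Thus $\|Z\phi_n\|_2\le2\varepsilon e^{4\delta\sqrt n}\|\phi_n\|_2$. We sum over $n$ and use (18) together with $2r/e-8\delta\ge1/(3s)$:

$$\|Z\phi\|_2^2\le4\varepsilon^2e^2\sum_{n\ge0}e^{-\sqrt n/(3s)}\cdot\big\|[\phi]_r\big\|_2^2\le76\,e^2s^2\varepsilon^2\big\|[\phi]_r\big\|_2^2 .$$

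Finally we sum over the components, multiply by $m_\kappa(x)$, integrate over $D$ and apply (8) with $\sigma r\le1$. Since $76e^3/\cos1<60^2$, inequality (17) gives (16). ∎

### 4.2 Positive definite approximations on cuboidal grids

Let $Q\supset D$ be a closed cube, and extend $g$ continuously to $Q$. We divide $Q$ into $L$ congruent cubes $Q_j$ of side length $\ell$. Let $I_j$ be tensor product Chebyshev interpolation on $Q_j$, of degree $n$ in each variable, and let $x_j$ be one of its nodes. To preserve positivity we interpolate a square root. With $\psi:=\exp(\frac12\langle g,\boldsymbol\theta\rangle)$ we set

$$\widehat\kappa:=e^{m_\gamma}\big[(I_j\psi)^2+\varepsilon^2\psi(x_j)^2\big]\qquad\text{on }Q_j\cap D. \tag{19}$$

A product of two nodal values of $\psi$ has the form $e^{\langle b,\boldsymbol\theta\rangle}$. For every tensor product index set $\mathcal J_{\boldsymbol p}$, the matrix $\mathbf L$ therefore has the form (5) with $R\le L(n+1)^{2d}$.

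**Theorem 4.2.** *For every $0<\varepsilon\le\frac12$ one can choose $\ell$ and $n$ such that, simultaneously for all $K$, $\boldsymbol p$, $V_N$ and $f\in H^{-1}(D)$, the matrix $\mathbf L$ of (19) is positive definite and*

$$\|u_X-\widehat u_X\|_{\widehat{\mathsf a}}\le240\,s\,\varepsilon\,\|u_X\|_{\mathsf a}.$$

*Its canonical rank is bounded as follows.*

1. *For continuous $g$, one can take $R=L$ as soon as $|g(x)-g(y)|\le\varepsilon/(60s)$ within each $Q_j$.*
2. *If $g\in C^{k,\beta}(Q;\ell^2)$ with $k\in\mathbb N_0$, $0<\beta\le1$ and $\nu=k+\beta$, then $R\le C\varepsilon^{-d/\nu}$.*
3. *If $g$ extends holomorphically to a complex neighbourhood of $Q$, then $R\le C|\ln\varepsilon|^{2d}$.*

*The constants $C$ are independent of $\varepsilon$, $K$, $\boldsymbol p$, $V_N$, $f$ and $m_\gamma$.*

*Proof.* Put $\delta_1=\delta/3$. In all three cases we choose $\ell$ so small that $|g(x)-g(y)|\le\delta_1$ within each $Q_j$.

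The map $\Phi(b):=\exp(\frac12\langle b,\boldsymbol\theta\rangle)$ is holomorphic from complex $\ell^2$ to $L^q(\Omega)$, and $\|\Phi(b)\|_{L^q(\Omega)}=e^{q|\operatorname{Re}b|^2/8}$. Hence $e^{-\delta_1^2q}\Phi$ is bounded by one for $|b|\le2\delta_1$. By Cauchy's estimates, each of its derivatives is bounded on $|b|\le\delta_1$ uniformly in $q$. The first derivative is bounded by $1/\delta_1$.

Fix $x\in Q_j\cap D$. The random variable $\mathcal E:=(I_j\psi)(x)/\psi(x)-1$ is the interpolation error, at $y=x$, of the map $y\mapsto\Phi(g(y)-g(x))$. We claim that with the stated ranks one can achieve

$$\|\mathcal E\|_{L^q(\Omega)}\le\varepsilon\,e^{\delta_1^2q}\qquad\text{for all }q\ge2. \tag{20}$$

In case 1, take $n=0$ and use the bound for the first derivative.

In case 2, take $n=k$. By the chain rule, the interpolated map has $C^{k,\beta}$-norm at most $Ce^{\delta_1^2q}$. Since $I_j$ reproduces its Taylor polynomial of degree $k$, the error is at most $C\ell^\nu e^{\delta_1^2q}$. It suffices to let $\ell$ be a small multiple of $\varepsilon^{1/\nu}$.

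In case 3, fix $\ell$ independently of $\varepsilon$ such that $|g(y)-g(x)|\le\delta_1$ on the Bernstein polyellipse of $Q_j$ with parameter $4$. The classical estimate for Chebyshev interpolation bounds the error by $C2^{-n}e^{\delta_1^2q}$. Thus $n=\mathcal O(|\ln\varepsilon|)$ suffices.

Now let $\chi:=\Phi(g(x_j)-g(x))$. Then

$$\widehat\kappa/\kappa=(1+\mathcal E)^2+\varepsilon^2\chi^2,\qquad\widehat\kappa/\kappa-1=2\mathcal E(1+\mathcal E)-\mathcal E^2+\varepsilon^2\chi^2 .$$

The square root of $\widehat\kappa/\kappa$ is at least $|1+\mathcal E|$ and at least $\varepsilon\chi$. Therefore

$$|Z|\le2|\mathcal E|+\frac{\mathcal E^2}{\varepsilon\chi}+\varepsilon\chi .$$

We have $\|\chi^{\pm1}\|_{L^{2q}(\Omega)}\le e^{\delta_1^2q}$. Hölder's inequality and (20), used with the exponents $q$ and $4q$, give $\|Z\|_{L^q(\Omega)}\le4\varepsilon e^{9\delta_1^2q}=4\varepsilon e^{\delta^2q}$. Theorem 4.1 completes the proof. ∎

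**Remark 4.3.**

1. The hypotheses concern only the covariance, since $\Gamma_\gamma(x,y)=\langle g(x),g(y)\rangle$ determines $g$ up to a linear isometry. Case 2 covers Matérn covariances $\Gamma_\gamma$ of non-integer smoothness $\nu$. Case 3 covers $\Gamma_\gamma(x,y)=\sigma^2\exp(-a^2|x-y|^2)$.
2. The function $1/\widehat\kappa\le(2+Z^2)/\kappa$ has moments bounded uniformly in $x$ and $\varepsilon\le\frac12$. By Hölder's inequality, $\|\nabla(u_X-\widehat u_X)\|_{L^q(\Omega\times D)}$ for $q<2$ and $\|\mathbb E(u_X-\widehat u_X)\|_{H_0^1(D)}$ are therefore also $\mathcal O(\varepsilon)$, uniformly in $X$.

## 5 The critical variance

The constants in (11) depend on the covariance function through the index $K$ chosen in Step 3. We now ask when the variance alone controls the solution in mean square.

**Theorem 5.1.** *Consider the inequality*

$$\mathbb E\int_Dm_\kappa|\nabla u|^2dx\le B\,\|f\|_*^2\qquad\text{for all }f\in H^{-1}(D). \tag{21}$$

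1. *If $\sigma^2<\pi/2$, it holds with $B=e^{\sigma^2}C(\sigma^2)$ in every dimension, on every bounded Lipschitz domain, and for every field satisfying Assumption 1 with $|g|\le\sigma$.*
2. *If $\sigma^2>\pi/2$ and $D=(0,1)^3$, then for every $B$ it fails for some positive $m_\kappa\in C^\infty(\overline D)$, some $n\in\mathbb N$ and some $g\in C^\infty(\overline D;\mathbb R^n)$ with $|g|\le\sigma$.*

Part 1 is (10) with $t=0$, which was transferred to $u$ in Step 1 of the proof of Theorem 3.1. The next two subsections prove part 2.

### 5.1 Reduction to a matrix inequality

We first show that a scalar diffusion problem can imitate an arbitrary linear constraint. The realisation of networks by highly conducting wires in three dimensions is a known device, cf. Camar-Eddine and Seppecher [5].

**Lemma 5.2.** *Suppose that (21) holds with a fixed $B$ for all smooth data as in Theorem 5.1(2). Let $g_1,\dots,g_M\in\mathbb R^n$ have length $\sigma$, let $\mathcal V\subseteq\mathbb R^M$ be a subspace, and let $F\in\mathbb R^M$. Then the random vector $w$ defined by*

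$$w\in\mathcal V,\qquad\operatorname{diag}\big(e^{\langle g_l,\boldsymbol\theta\rangle}\big)\,w-F\in\mathcal V^\perp \tag{22}$$

*satisfies $\mathbb E|w|^2\le B|F|^2$.*

*Proof.* *Step 1: piecewise constant data.* Inequality (21) extends to piecewise constant $m_\kappa>0$ and $g$ with $|g|\le\sigma$. Indeed, mollification preserves the bounds and converges almost everywhere. Hence $\|f\|_*$ converges, the solutions converge in $H_0^1(D)$ for each $\boldsymbol\theta$, and Fatou's lemma applies.

*Step 2: networks.* On a finite set of nodes let $E_l(v)=\sum_{i<j}\omega_{lij}(v_i-v_j)^2$ for $l=1,\dots,M$. We assume that $\omega_{lij}\ge0$ and that $\sum_lE_l$ vanishes only on constants. Let $\sum_if_i=0$. For $c\in(0,\infty)^M$, let $v(c)$ be a maximiser in

$$J(c):=\max_v\Big[2\sum_if_iv_i-\sum_lc_lE_l(v)\Big].$$

We claim that

$$\mathbb E\sum_lE_l(v(c))\le B\,J(\mathbf 1)\qquad\text{for }c_l=e^{\langle g_l,\boldsymbol\theta\rangle-\sigma^2/2}. \tag{23}$$

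For each triple with $\omega_{lij}>0$, choose a cube $C_{lij}\Subset D$ of side length $\ell$, the closures being pairwise disjoint. For each node choose a connected polyhedral Lipschitz domain $N_i\Subset D$, again with pairwise disjoint closures. We require that $\overline{C_{lij}}$ meets $\overline{N_i}$ exactly in its bottom face, meets $\overline{N_j}$ exactly in its top face, and meets no other node domain. This is possible because thin tubes can avoid each other in three dimensions. For $T>1$ set

$$(m_\kappa,g)=\begin{cases}(\omega_{lij}/\ell,\ g_l)&\text{on }C_{lij},\\(T,\ 0)&\text{on }N_i,\\(1/T,\ 0)&\text{elsewhere,}\end{cases}\qquad f(\varphi)=\sum_i\frac{f_i}{|N_i|}\int_{N_i}\varphi\,dx .$$

Let $J_T(c)$ be the maximum of $2f(\varphi)-\int_D\kappa|\nabla\varphi|^2dx$ over $H_0^1(D)$, where $\kappa=c_lm_\kappa$ on $C_{lij}$ and $\kappa=m_\kappa$ elsewhere.

Choose a compactly supported Lipschitz function $\varphi$, independent of $T$, which equals $v_i(c)$ on $N_i$ and is affine on each cube. Inserting it gives $J_T(c)\ge J(c)-\mathcal O(1/T)$.

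For the converse, define a flux $\boldsymbol j$ as $\kappa\nabla\varphi$ on the cubes and as zero outside the cubes and node domains. Kirchhoff's law at node $i$ is the solvability condition of a Neumann problem on $N_i$. Solving these problems extends $\boldsymbol j$ to an $L^2$-field, independent of $T$, with $-\operatorname{div}\boldsymbol j=f$. Thus $J_T(c)\le\int_D|\boldsymbol j|^2/\kappa\,dx=J(c)+\mathcal O(1/T)$.

The functions $J_T$ and $J$ are convex and differentiable. Their pointwise convergence therefore implies convergence of the gradients [19, Theorem 25.7]. We have

$$-\frac{\partial J_T}{\partial c_l}=\sum_{i<j}\int_{C_{lij}}m_\kappa|\nabla u|^2dx,\qquad-\frac{\partial J}{\partial c_l}=E_l(v(c)),\qquad\|f\|_*^2=J_T(\mathbf 1).$$

Now (23) follows from (21) and Fatou's lemma as $T\to\infty$.

*Step 3: arbitrary subspaces.* We may assume $\mathcal V\ne\{0\}$. Let $a_l$ be the orthogonal projection of the $l$-th unit vector onto $\mathcal V$. Let $Y$ be an auxiliary standard Gaussian vector in $\mathcal V$. Obtain $Y^{(l)}$ from $Y$ by independently resampling its component along $a_l$, with $Y^{(l)}=Y$ if $a_l=0$. For square integrable functions of $Y$ put

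$$E_l(v)=\tfrac12|a_l|^2\,\mathbb E_Y\big(v(Y)-v(Y^{(l)})\big)^2,\qquad f(v)=\mathbb E_Y\big(\langle F,Y\rangle v(Y)\big).$$

These forms are bounded in the $L^2$-norm. The pair $(Y,Y^{(l)})$ is exchangeable. Hence, for $w\in\mathcal V$, the linear function $v_w=\langle w,\cdot\rangle$ satisfies

$$E_l(v_w,v)=w_l\,\mathbb E_Y\big(Y_l\,v(Y)\big),\qquad E_l(v_w)=w_l^2 .$$

If $\operatorname{diag}(c)w-F\in\mathcal V^\perp$, then $v_w$ therefore maximises $2f-\sum_lc_lE_l$. For $c=\mathbf 1$ the maximum is at most $|F|^2$.

Restrict these forms to step functions on a finite partition of $\mathcal V$ into sets of positive measure. This gives a network as in Step 2, with $J(\mathbf 1)\le|F|^2$. Indeed, a function annihilated by all $E_l$ is invariant under translations along all $a_l$, and is thus constant.

Choose increasing partitions whose step functions are dense in $L^2$. By Céa's lemma, $E_l(v(c))\to w_l^2$ for each $c$. Now (23) and Fatou's lemma bound $\mathbb E|w|^2$ by $B|F|^2$. Removing the common factor $e^{-\sigma^2/2}$ from $c$ only decreases $|w|$. ∎

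### 5.2 A counterexample in tensor product form

*Proof of Theorem 5.1(2).* Suppose that (21) holds with a fixed $B$ for all smooth data. We show that $\sigma^2\le\pi/2$. By separating real and imaginary parts, Lemma 5.2 extends to complex $F$.

Let $S_k$ and $S_k'$ act on the $k$-th factor of $(\mathbb R^2)^{\otimes n}$ as $\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, respectively. With $a=\sigma/\sqrt n$ put

$$A=a\sum_{k=1}^n\theta_kS_k,\qquad A'=a\sum_{k=1}^n\theta_kS_k',\qquad\mathsf H=2^{-n/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}^{\otimes n},\qquad\phi=2^{-n/2}\begin{pmatrix}1\\i\end{pmatrix}^{\otimes n}.$$

The matrix $\mathsf H$ is symmetric and orthogonal, $A'=\mathsf HA\mathsf H$, and $|\phi|=1$. The matrix $A$ is diagonal, with entries of the form $\langle g_l,\boldsymbol\theta\rangle$, $|g_l|=\sigma$.

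For $\tau>0$ we apply Lemma 5.2 with $M=3\cdot2^n$, the diagonal matrix $\operatorname{diag}(e^{-A},e^A,e^{-A})$, and

$$\mathcal V^\perp=\{(\xi,\xi,\tau\mathsf H\xi):\xi\in(\mathbb R^2)^{\otimes n}\},\qquad F=(-\phi,\phi,0).$$

The second condition in (22) says that $w=(e^A(\xi-\phi),\,e^{-A}(\xi+\phi),\,\tau e^A\mathsf H\xi)$ for a complex random vector $\xi$. The first condition becomes $(2\cosh A+\tau^2e^{A'})\xi=2\sinh(A)\phi$. Writing $\|\cdot\|^2=\mathbb E|\cdot|^2$ and keeping only the third block of $w$ in the lemma, we obtain

$$\tanh(A)\phi=\xi+\tau^2(2\cosh A)^{-1}e^{A'}\xi,\qquad\tau\|e^{A'}\xi\|\le\sqrt{2B}. \tag{24}$$

For $t>0$ we test with the unit vector $\psi=e^{itA}\phi$. Each diagonal entry of $A$ has the density $\varrho(y)=(2\pi\sigma^2)^{-1/2}e^{-y^2/(2\sigma^2)}$. Hence

$$I(t):=\mathbb E\big(\psi^*\tanh(A)\phi\big)=\int_{\mathbb R}e^{-ity}\tanh(y)\varrho(y)\,dy$$

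does not depend on $n$ or $\tau$. By (24) and the Cauchy–Schwarz inequality,

$$|I(t)|\le\sqrt{2B}\,\big(\tau^{-1}\|e^{-A'}\psi\|+\tau\big). \tag{25}$$

The vector $e^{-A'}\psi$ is an elementary tensor, and a computation in each factor gives

$$|e^{-A'}\psi|^2=\prod_{k=1}^n\big[\cosh(2a\theta_k)-\sinh(2a\theta_k)\sin(2at\theta_k)\big].$$

By independence,

$$\|e^{-A'}\psi\|^2=\Big[e^{2a^2}-e^{2a^2(1-t^2)}\sin(4a^2t)\Big]^n\longrightarrow e^{2\sigma^2-4\sigma^2t}\qquad(n\to\infty).$$

We choose $\tau=e^{-\sigma^2t}$ in (25) and let $n\to\infty$. This yields

$$|I(t)|\le\sqrt{2B}\,(e^{\sigma^2}+1)\,e^{-\sigma^2t}\qquad\text{for all }t>0. \tag{26}$$

On the other hand, move the contour in $I(t)$ to $\operatorname{Im}y=-\pi$. The only pole crossed is $-i\pi/2$, where $\tanh$ has residue one. Thus

$$I(t)=-2\pi i\,\varrho(-i\pi/2)\,e^{-\pi t/2}+\mathcal O(e^{-\pi t})\qquad(t\to\infty).$$

Since $\varrho(-i\pi/2)\ne0$, comparison with (26) gives $\sigma^2\le\pi/2$. ∎

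**Remark 5.3.**

1. Theorem 5.1(2) also shows that the number $\pi/2$ in Lemma 2.2 and Corollary 2.3 cannot be increased, even at the price of larger constants depending on $\sigma$, $r$ and $t$. Theorems 3.1, 4.1 and 4.2 hold for every variance.
2. The counterexamples use mean conductivities of arbitrarily large contrast. We do not know whether a critical variance exists for constant means or for $d=2$. The endpoint $\sigma^2=\pi/2$ is also left open.
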